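# Every sufficiently stable attribution method credits irrelevant features

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHAP scores can give importance to features that occur in no formal explanation of a prediction, even for Lipschitz-continuous regression models. Nonlinear scores that avoid this defect are known. This paper determines what avoiding it costs in stability, for arbitrary attribution methods. We only object to credit given to features that are irrelevant for every output tolerance in an interval of width $\gamma$. First, suppose that the normalized scores of $m$ features are $K$-Lipschitz in the model. The share of importance that can be guaranteed to the remaining features is then $\Theta((K^2\gamma^2/m)^{1/3})$, throughout the nontrivial range of $K$. The hard models are $C^\infty$, with a Lipschitz constant independent of $m$. Second, the least $K$ for which this share can be 1 is $\Theta(\sqrt m/\gamma)$, and we determine it asymptotically within a factor of two. Finally, we fix the model and vary the sample. For some $L$-Lipschitz models, all scores that avoid the defect have Lipschitz constant $\Omega(L\log m/\gamma)$. Conversely, $O(L\log^4 m/\gamma)$ is attainable for every model and every $\ell_p$ norm with $p\ge2$.

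## 1 Introduction

SHAP scores [1] are a standard way of dividing a prediction among the features of a model. Formal explainability offers a test for such scores: a feature that belongs to no minimal sufficient reason for the prediction is *irrelevant*, and should get no credit. SHAP scores fail this test for classifiers [2]. Létoffé, Huang and Marques-Silva [3] showed that they also fail it for regression models, and that Lipschitz continuity of the model does not help.

There are two natural replies. First, these counterexamples concern one formula. A recent impossibility theorem covers linear indices [4], but some nonlinear scores pass the test [4–7]. Second, relevancy in regression depends on how large a change of output is tolerated. One might hope that the difficulty disappears if borderline features are excused.

This paper shows how far the failure extends when both replies are granted. A method may be nonlinear, may know the whole model, and need satisfy no game-theoretic axiom. A feature is excused if it is relevant for even one tolerance in an interval of width $\gamma$. We ask only that the scores be *stable*, meaning that they are themselves Lipschitz-continuous.

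First, we find the trade-off between stability under changes of the model and the credit given to irrelevant features, up to absolute constants. Second, we show that an averaged form of the corrected SHAP scores of [5] is nearly the most stable method that passes the test. Third, we construct a single Lipschitz model for which passing the test costs a factor of order $\log m$ in stability under changes of the sample. No example can raise this factor above a power of $\log m$. The two kinds of stability therefore have exponentially different costs.

## 2 Preliminaries

**Regression problems.** The features are $\mathcal F=\{1,\dots,m\}$, with $m\ge2$. A model is a continuous function $\rho:[0,1]^m\to\mathbb R$. An explanation problem is a pair $(\rho,v)$, where $v\in[0,1]^m$ is the sample. We write $\Delta_m$ for the set of probability vectors on $\mathcal F$, and $t_+=\max(t,0)$.

**Running example.** We use $\rho(x)=x_1+x_2$, with the samples $v_\alpha=(3/4+\alpha,\,3/4-\alpha)$ for $|\alpha|\le1/4$.

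**Lipschitz continuity.** A model is $L$-Lipschitz for $\ell_p$ if $|\rho(x)-\rho(y)|\le L\|x-y\|_p$ for all $x,y$. Models are compared in the supremum norm, and so are games. Score vectors are compared in $\ell_1$.

**Shapley values & SHAP scores.** A game is a function $u:2^{\mathcal F}\to\mathbb R$. Feature $i$ is *null* if $u(Y\cup\{i\})=u(Y)$ for all $Y$. Let $Y_t$ contain each feature independently with probability $t$. In Owen's form [8], the Shapley value is
$$\mathrm{Sh}_i(u)=\int_0^1\mathbf E\big[u(Y_t\cup\{i\})-u(Y_t\setminus\{i\})\big]\,dt.\tag{1}$$
These values sum to $u(\mathcal F)-u(\emptyset)$. SHAP scores are the Shapley values of $S\mapsto\mathbf E[\rho(x)\mid x_S=v_S]$, with $x$ uniform. In the running example they are $(1/4+\alpha,\,1/4-\alpha)$.

**Related work.** Besides [3], the closest result is due to Arenas, Rodriguez-Reveco and Schild [4]. For Boolean classifiers, they prove that no linear index vanishes exactly on the irrelevant features, and they construct a polynomial index that does. Bilodeau et al. [9] prove other impossibility results for linear methods. Fokkema, de Heide and van Erven [10] allow arbitrary methods, and show that continuity is incompatible with providing recourse.

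Lipschitz stability of explanations was proposed in [11], and upper bounds for SHAP-like methods appear in [12]. Lipschitz constants have also been studied for semivalues [13] and for allocations in optimization games [14]. We know of no earlier quantitative trade-off between stability and formal relevancy.

The proofs borrow several ideas.

- Proposition 1 follows the classical approach of bounding nonlinear projections through linear ones [15, 16].
- The estimate (7) for the Shapley value is known; see [17].
- The random tree in Proposition 4 adapts the group Steiner tree instance of Halperin et al. [18]. Lemma 1 is a variant of Lyons' percolation bound [19].
- Proposition 6 combines Ball's use of Markov chains for Lipschitz extension [20], the Lyons–Zheng martingale decomposition as used in [21], and tree rounding in the style of [22].

## 3 Formal Explainability & Stability

**Explanations and relevancy.** For a problem $(\rho,v)$ and $Y\subseteq\mathcal F$, let
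$$D(Y)=\max\{|\rho(x)-\rho(v)| : x_i=v_i\text{ for all }i\notin Y\}.$$
Fix a tolerance $\tau\ge0$. An abductive explanation (AXp) is a minimal set $S$ with $D(\mathcal F\setminus S)\le\tau$. A contrastive explanation (CXp) is a minimal set $Y$ with $D(Y)>\tau$. For continuous models, these definitions agree with those of [3].

A feature is *relevant* if it occurs in some AXp or, equivalently, in some CXp. Since $D$ is monotone, $i$ is relevant exactly when
$$D(Y)\le\tau<D(Y\cup\{i\})\quad\text{for some }Y.\tag{2}$$

**Example 1.** In the running example, $D(\{1\})=3/4+\alpha$ and $D(\{2\})=3/4-\alpha$. Take $\tau=3/4$. Only feature 1 is relevant for $\alpha>0$, and only feature 2 for $\alpha<0$. Scores that sum to 1 and vanish on irrelevant features must therefore jump at $\alpha=0$. This is why we allow an interval of tolerances.

**Idle and active features.** Fix $\delta\ge0$ and $\gamma>0$. A feature is *idle* if it is irrelevant for every $\tau\in[\delta,\delta+\gamma)$, and *active* otherwise. A problem is *admissible* if $D(\mathcal F)\ge\delta+\gamma$, so that there is something to explain at each of these tolerances. Its *tolerance game* is
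$$w(Y)=\min\{1,\ (D(Y)-\delta)_+/\gamma\}.$$
This game belongs to the set $\mathcal W$ of monotone games with $w(\emptyset)=0$ and $w(\mathcal F)=1$. By (2), a feature is idle exactly when it is null in $w$.

Two bounds follow directly from the definition of $D$. If two models make the same prediction at $v$, their games satisfy
$$\|w-w'\|_\infty\le\|\rho-\rho'\|_\infty/\gamma.\tag{3}$$
For one $L$-Lipschitz model and two samples,
$$\|w_v-w_{v'}\|_\infty\le2L\|v-v'\|_p/\gamma.\tag{4}$$

**Attribution methods.** A method assigns a vector $\varphi(\rho,v)\in\Delta_m$ to each admissible problem. Its *active share* on that problem is the total score of the active features. The method is *compliant* if idle features always get score 0. It is *$K$-stable* if
$$\|\varphi(\rho,v)-\varphi(\rho',v)\|_1\le K\|\rho-\rho'\|_\infty\quad\text{whenever }\rho(v)=\rho'(v).$$
Signed scores are covered by taking absolute values and normalizing, using the elementary inequality
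$$\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|a-b\|_1}{\max(\|a\|_1,\|b\|_1)}.\tag{5}$$

## 4 New Limitations of Feature Attribution

This section gives the constructions and the results. All propositions are proved in the supplemental materials.

### 4.1 Changing the Model – Lower Bounds

Every game in $\mathcal W$ is the tolerance game of a very regular model.

**Example 2.** (Models $\rho_w$.) Let $\mathbf 1_Y$ be the indicator vector of $Y$. Choose continuous functions $e_Y\ge0$ such that $\sum_Ye_Y\le1$ and $e_Y(\mathbf 1_Y)=1$, and such that $e_Y(x)=0$ whenever $x_i=0$ for some $i\in Y$. For $w\in\mathcal W$, put
$$\rho_w=\sum_{Y\ne\emptyset}(\delta+\gamma w(Y))\,e_Y,\qquad v=0.$$
When only the features in $Y\neq\emptyset$ are free, only subsets of $Y$ contribute to the sum. Hence $D(Y)=\delta+\gamma w(Y)$, and the tolerance game is $w$. Also $\rho_w(0)=0$ and $\|\rho_w-\rho_{w'}\|_\infty=\gamma\|w-w'\|_\infty$. Either of the following choices may be used.

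- Take $e_Y(x)=\zeta(\|x-\mathbf 1_Y\|_2)$. Here $\zeta$ is smooth and nonincreasing, equals 1 near 0, vanishes on $[1/2,\infty)$, and has $|\zeta'|\le3$. The models are then $C^\infty$ and $3(\delta+\gamma)$-Lipschitz for $\ell_2$.
- Take $e_Y(x)=\prod_{i\in Y}x_i\prod_{i\notin Y}(1-x_i)$. The models are then monotone multilinear polynomials.

**Proposition 1.** Let $\varphi$ be $K$-stable on the models $\rho_w$.

(a) For each $2\le r\le m$, one of these models has exactly $r$ active features, with active share at most
$$\frac r{m-r+1}+\frac{3K\gamma}{\sqrt r}.$$

(b) If $\varphi$ is compliant, then $K\ge\sqrt m/(3\gamma)$. Moreover, $K\ge(1-o(1))\sqrt{8m/\pi}/\gamma$ as $m\to\infty$.

The proposition also applies to signed scores that sum to $\rho(v)-\mathbf E\rho$, as SHAP scores do. Add $2^m\prod_ix_i$ to every $\rho_w$. This changes neither the tolerance games nor the distances between models, and it forces such scores to have $\ell_1$ norm at least 1. By (5), normalizing them at most doubles $K$.

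### 4.2 Changing the Model – Matching Methods

Let $\varphi^*(\rho,v)=\mathrm{Sh}(w)$, where $w$ is the tolerance game. This is the average of the corrected SHAP scores of [5] over $\tau\in[\delta,\delta+\gamma)$. Indeed, $w$ is the average of the games $Y\mapsto[D(Y)>\tau]$. These are dual to the games of [5], and dual games have the same Shapley value.

**Proposition 2.** The method $\varphi^*$ vanishes exactly on the idle features, and it is $(\pi\sqrt m/\gamma)$-stable.

Since $\pi/\sqrt{8/\pi}<2$, no compliant method is asymptotically twice as stable as $\varphi^*$. For smaller $K$, Proposition 1(a) is also tight.

**Proposition 3.** Let $\theta=(K^2\gamma^2/m)^{1/3}$, and suppose that $1/m\le\theta\le1$. Every $K$-stable method has active share at most $7\theta$ on some model $\rho_w$. Some $K$-stable method has active share at least $\theta/26$ on every admissible problem.

Thus, if $K=o(\sqrt m/\gamma)$, then on some smooth Lipschitz model a $1-o(1)$ fraction of the importance goes to features that are irrelevant throughout the interval. If $K\gamma\le1/m$, no method improves by more than a factor of 7 on the guarantee obtained by giving every feature $1/m$.

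### 4.3 Changing the Sample – Lower Bound

One may object that a deployed model is fixed, and that its scores can be tailored to it. For a fixed model and $\ell_p$ norm, a *compliant score map* sends each admissible sample to a vector in $\Delta_m$ that vanishes on the idle features. The next model has no such map with Lipschitz constant $o(L\log m/\gamma)$.

**Example 3.** (A model built from a tree.) Let $1\le p\le\infty$ and $L\ge2(\delta+\gamma)$. Let $m$ be a power of two, and set
$$H=\lfloor\log_4(m/1200)\rfloor,\qquad\Lambda=H^2/1000-1.$$
Assume that $m$ is large enough that $\Lambda\ge64$. Take the complete 4-ary tree of depth $H$, where an edge $e$ entering depth $j$ has length $|e|=2^{-j}$.

Lemma 2 below provides nonempty sets of leaves $Z_1,\dots,Z_m$ such that every subtree meeting more than $m/32$ of them has length at least $\Lambda$. For a node $u$, let $c_u(Y)$ be the least length of a subtree that contains $u$ and meets $Z_i$ for all $i\in Y$. Put $w_u=\min(1,c_u/\Lambda)$.

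Give the edges distinct rows $\chi_e\in\{\pm1\}^m$ of a Hadamard matrix, and define the samples
$$v^u=\tfrac14\mathbf 1_{\mathcal F}+\varepsilon\sum_{e\text{ between the root and }u}|e|\,\chi_e,\qquad\varepsilon=\frac{32\gamma}{L\Lambda m^{1/p}}.$$
Since $\varepsilon\le1/4$, they lie in $[0,1/2]^m$. Let $z^{u,Y}$ be $v^u$ with the coordinates in $Y$ replaced by 1. The model is
$$\rho(x)=\max_{u,\ Y\ne\emptyset}\big(\delta+\gamma w_u(Y)-L\|x-z^{u,Y}\|_p\big)_+ .$$
It is $L$-Lipschitz, and we will show that its tolerance game at $v^u$ is $w_u$.

**Proposition 4.** There is an absolute constant $c>0$ with the following property. For all sufficiently large $m$, all $1\le p\le\infty$ and all $L\ge2(\delta+\gamma)$, there is an $L$-Lipschitz model for which every compliant score map has Lipschitz constant at least $cL\log m/\gamma$.

### 4.4 Changing the Sample – Upper Bound

For a fixed model, (4) and the proof of Proposition 2 give the bound $O(L\sqrt m/\gamma)$ for $\varphi^*$. Proposition 1 suggests that this might be optimal. In fact, much more stable scores always exist.

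**Proposition 5.** Let $2\le p\le\infty$. Every model that is $L$-Lipschitz for $\ell_p$ has a compliant score map with Lipschitz constant $O(L\log^4m/\gamma)$. For $p=2$ the bound is $O(L\log^{7/2}m/\gamma)$. The map can be chosen positive on all active features.

The reason is that no short path can visit, for every feature, a sample where that feature is idle. The following geometric result converts this fact into stable scores. Its constant does not depend on the dimension $d$.

**Proposition 6.** Let $2\le p<\infty$, and let $Z_1,\dots,Z_m\subseteq\mathbb R^d$ be nonempty. Suppose that every polygonal path meeting all these sets has $\ell_p$ length at least 1. Then there is a map $\varphi:\mathbb R^d\to\Delta_m$, with $\varphi_i=0$ on $Z_i$ for every $i$, whose Lipschitz constant from $\ell_p$ to $\ell_1$ is $O(\sqrt p\,\log^{7/2}m)$.

## 5 Conclusions

Crediting irrelevant features of Lipschitz models is a defect that SHAP scores share with every sufficiently stable method. Under changes of the model, the optimal trade-off is known up to constants, and compliance costs $\Theta(\sqrt m/\gamma)$. Under changes of the sample, the extra cost is unbounded in $m$, but only polylogarithmic.

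For a fixed model, the exponent of the logarithm is not determined: for $\ell_2$ it lies between 1 and $7/2$. The upper bound does not cover $p<2$, and it gives no efficient algorithm. Finally, the lower bounds concern the sizes of scores. They cannot extend to rankings, because mixing a tiny multiple of $\varphi^*$ into the uniform vector already ranks all active features first.

## Supplemental Materials

### A. Proofs for Changes of the Model

**Proof of Proposition 1.** The map $\psi(w)=\varphi(\rho_w,0)$ is $K\gamma$-Lipschitz on $\mathcal W$.

Choose a uniform $r$-element set $A\subseteq\mathcal F$, and then a uniform probability vector $a$ supported on $A$. Let $w_a(Y)=\sum_{i\in Y}a_i$. Almost surely, the active features of $\rho_{w_a}$ are exactly those in $A$. For $i\in A$, let $a^{-i}$ be obtained by setting $a_i$ to 0 and renormalizing. Put $\beta_r=\mathbf E|\epsilon_1+\dots+\epsilon_r|$, for independent uniform signs $\epsilon_i$. We claim that
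$$\mathbf E\sum_{i\in A}\big[\psi_i(w_a)-\psi_i(w_{a^{-i}})\big]\le K\gamma\,\frac{1+r/\beta_r}{2(r-1)}.\tag{6}$$

*Smoothing.* For an arbitrary game $u$, define $\Pi u(\emptyset)=0$ and $\Pi u(\mathcal F)=1$. For other sets $Y$, let $\Pi u(Y)$ be $\max_{\emptyset\ne Y'\subseteq Y}u(Y')$, clipped to $[0,1]$. Then $\Pi$ is a 1-Lipschitz retraction onto $\mathcal W$. Mollifying $\psi\circ\Pi$ gives smooth $K\gamma$-Lipschitz maps that converge uniformly to $\psi$ on $\mathcal W$. Since (6) passes to uniform limits, we may prove it for a smooth $\psi$ defined on all games.

Let $B$ be the derivative of $\psi$ at $w_a$. It satisfies $\|Bu\|_1\le K\gamma\|u\|_\infty$.

*Integration by parts.* Fix $A$ and $i\in A$, and let $u_i(Y)=[i\in Y]$. The coordinate $a_i$ is independent of $a^{-i}$, and $\Pr[a_i>s]=(1-s)^{r-1}$. Condition on $a^{-i}$ and put $f(s)=\psi_i((1-s)w_{a^{-i}}+su_i)$. Then
$$\mathbf E f(a_i)-f(0)=\int_0^1f'(s)(1-s)^{r-1}ds=\frac{\mathbf E[(1-a_i)f'(a_i)]}{r-1}=\frac{\mathbf E\,(B(u_i-w_a))_i}{r-1}.$$
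The last step uses $(1-a_i)(u_i-w_{a^{-i}})=u_i-w_a$.

*Summing over $i$.* Write $u_i-w_a=\sigma_i/2+z$, where $\sigma_i=2u_i-1$ and $z=1/2-w_a$. Since $\|z\|_\infty\le1/2$, we have $\sum_{i\in A}(Bz)_i\le K\gamma/2$.

For uniform $\epsilon\in\{\pm1\}^A$, define the game $h_\epsilon(Y)=\operatorname{sgn}\sum_{i\in A}\epsilon_i\sigma_i(Y)$. For each $Y$, the products $\epsilon_i\sigma_i(Y)$ are independent uniform signs. By symmetry, $\mathbf E_\epsilon[\epsilon_ih_\epsilon]=(\beta_r/r)\sigma_i$. Hence
$$\sum_{i\in A}(B\sigma_i)_i=\frac r{\beta_r}\,\mathbf E_\epsilon\sum_{i\in A}\epsilon_i(Bh_\epsilon)_i\le\frac r{\beta_r}K\gamma.$$
This proves (6).

The sum of $r$ signs has second moment $r$ and fourth moment at most $3r^2$. Hölder's inequality gives $\beta_r\ge\sqrt{r/3}$, so the right side of (6) is at most $3K\gamma/\sqrt r$.

For (a), choose $i$ uniformly in $A$. Given $A\setminus\{i\}$ and $a^{-i}$, the feature $i$ is uniform among the other $m-r+1$ features. Since scores lie in $\Delta_m$,
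$$\mathbf E\sum_{i\in A}\psi_i(w_{a^{-i}})\le\frac r{m-r+1}.$$
Thus the expected active share obeys the stated bound, and so does the share of some model with $r$ active features.

For (b), take $r=m$. Compliance makes the left side of (6) equal to 1. Both bounds follow, the second from $\beta_m\sim\sqrt{2m/\pi}$. ∎

**Proof of Proposition 2.** For $w\in\mathcal W$, the vector $\mathrm{Sh}(w)$ lies in $\Delta_m$. By (1) and monotonicity, it vanishes exactly on the null features.

The variables $\xi_i=([i\in Y_t]-t)/\sqrt{t(1-t)}$ are orthonormal, and the integrand in (1) equals $\mathbf E[u(Y_t)\xi_i]/\sqrt{t(1-t)}$. By Bessel's inequality, every game $u$ satisfies
$$\|\mathrm{Sh}(u)\|_2\le\|u\|_\infty\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\|u\|_\infty.\tag{7}$$
Apply this to $u=w-w'$, and use (3) and $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_2$. ∎

**Proof of Proposition 3.** Note that $K\gamma=\theta^{3/2}\sqrt m$. The first claim is trivial if $\theta>1/4$. Otherwise take $r=\max(2,\lceil\theta m\rceil)$, so that $\theta m\le r\le2\theta m\le m/2$. Proposition 1(a) gives an active share of at most $4\theta+3\theta$.

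For the second claim, define
$$y_i=\Big(\varphi_i^*-\frac1{2\theta m}\Big)_+,\qquad c=\frac\theta{4\pi},\qquad\varphi_i=cy_i+\frac{1-c\|y\|_1}m.$$
Then $\varphi\in\Delta_m$. The vector $y$ is supported on at most $2\theta m$ features, all of them active. For two models with the same prediction at $v$, (3) and (7) give
$$\|\varphi-\varphi'\|_1\le2c\|y-y'\|_1\le2c\sqrt{4\theta m}\,\|y-y'\|_2\le\frac{4\pi c\sqrt{\theta m}}\gamma\|\rho-\rho'\|_\infty.$$
The last coefficient equals $K$.

If at most $\theta m$ features are active, then $\|y\|_1\ge1/2$, and the active share is at least $c/2\ge\theta/26$. Otherwise it is at least $c\|y\|_1+(1-c\|y\|_1)\theta\ge\theta$. ∎

### B. Proof of the Lower Bound for a Fixed Model

A *thinning* of a complete 4-ary tree is the following random subtree. The root is kept, and each kept internal node independently keeps a uniformly random pair of its children. All subtrees below are connected.

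**Lemma 1.** In the tree of Example 3, let $T$ be a subtree of length $\ell$ that contains the root. The probability that a thinning keeps some depth-$H$ node of $T$ is at most $11\ell/H^2$.

*Proof.* We may assume that $T$ reaches depth $H$. Let $q_u$ be the probability that some depth-$H$ node of $T$ at or below $u$ is kept, given that $u$ is kept. Thus $q_u=0$ outside $T$. For an internal node $u$, let $s=\sum_aq_a$, summed over its children. Inclusion–exclusion gives
$$q_u=\frac s2-\frac16\sum_{a<b}q_aq_b=\frac s2-\frac{s^2}{12}+\frac1{12}\sum_aq_a^2.$$
In particular $s\ge2q_u$, and therefore
$$q_u+\frac{q_u^2}3\le\frac12\sum_a\Big(q_a+\frac{q_a^2}6\Big).$$

Let $\ell_j$ be $2^{-j}$ times the number of depth-$j$ nodes of $T$. Let $E_j=2^{-j}\sum_u(q_u+q_u^2/6)$, summed over those nodes. Then $0<E_j\le7\ell_j/6$. The last display and Cauchy–Schwarz give
$$E_{j+1}\ge E_j+\frac{(6E_j/7)^2}{6\ell_j}\ge E_j+\frac{E_j^2}{9\ell_j}.$$
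Hence $1/E_j-1/E_{j+1}\ge1/(9\ell_j+E_j)\ge1/(11\ell_j)$. Also $1/E_H\ge1/(11\ell_H)$. Since $\ell=\sum_{j=1}^H\ell_j$,
$$\frac1{q_{\rm root}}\ge\frac1{E_0}\ge\sum_{j=1}^H\frac1{11\ell_j}\ge\frac{H^2}{11\ell}.\qquad∎$$

**Lemma 2.** There are outcomes $T_1,\dots,T_m$ of the thinning, with leaf sets $Z_1,\dots,Z_m$, such that every subtree meeting more than $m/32$ of the $Z_i$ has length at least $\Lambda$.

*Proof.* Take independent thinnings. Fix a subtree that contains the root and has length at most $H^2/1000$. By Lemma 1, it meets each $Z_i$ with probability at most $0.011$. By Hoeffding's inequality, it meets more than $m/32$ of them with probability at most $e^{-m/1250}$.

The tree has at most $m/900$ edges, and $2^{m/900}e^{-m/1250}<1$. So for some outcome, no such subtree meets more than $m/32$ sets. Finally, any subtree can be joined to the root by a path of length less than 1. ∎

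**Proof of Proposition 4.** Features ignored by a model are idle, so it suffices to treat powers of two. We use Example 3. Each $w_u$ belongs to $\mathcal W$, and $w_u(Y)=1$ whenever $|Y|>m/32$. If $u\in Z_i$, then $i$ is null in $w_u$.

*The fixed coordinates separate the samples.* We claim that, for all $u,u'$ and $Y$,
$$\gamma|w_u(Y)-w_{u'}(Y)|\le L\,\|(v^u-v^{u'})_{\mathcal F\setminus Y}\|_p.\tag{8}$$
We may assume that $u\ne u'$ and $|Y|\le m/32$. Let $d$ be the tree distance between $u$ and $u'$. The left side is at most $\gamma d/\Lambda$.

Put $\xi=(v^u-v^{u'})/\varepsilon$, so that $\|\xi\|_\infty\le d$. Edge lengths decrease geometrically, so the path from $u$ to $u'$ has an edge of length at least $d/4$. Orthogonality of the $\chi_e$ then gives $\|\xi\|_2^2\ge md^2/16$. It follows that $\sum_{i\notin Y}\xi_i^2\ge md^2/32$, and hence $\sum_{i\notin Y}|\xi_i|\ge md/32$. The right side of (8) is therefore at least $L\varepsilon m^{1/p}d/32=\gamma d/\Lambda$.

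*The tolerance games.* Let $x$ agree with $v^{u'}$ outside $Y'$, and consider the term of $\rho(x)$ indexed by $(u,Y)$.

- If $Y\not\subseteq Y'$, then $\|x-z^{u,Y}\|_p\ge1/2$, and the term is 0. Taking $Y'=\emptyset$ shows that $\rho(v^{u'})=0$.
- If $Y\subseteq Y'$, then $\|x-z^{u,Y}\|_p\ge\|(v^u-v^{u'})_{\mathcal F\setminus Y'}\|_p$. By monotonicity and (8), the term is at most $\delta+\gamma w_{u'}(Y')$.

For $Y'\ne\emptyset$, this last value is attained at $x=z^{u',Y'}$. Thus $v^{u'}$ is admissible, and its tolerance game is $w_{u'}$.

*The scores must move.* Let $\varphi$ be a compliant score map with Lipschitz constant $K$. Write $\nabla_e\varphi$ for the difference between its values at the samples at the two ends of $e$.

The score $\varphi_i$ vanishes at all leaves of $T_i$. A uniform root-to-leaf path in $T_i$ uses an edge $e$ of $T_i$ with probability $|e|$. Hence $\varphi_i(v^{\rm root})\le\sum_e|e|\,|\nabla_e\varphi_i|$. Summing over $i$ gives
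$$1\le\sum_e|e|\,\|\nabla_e\varphi\|_1\le K\varepsilon m^{1/p}\sum_e|e|^2=K\varepsilon m^{1/p}H.$$
Therefore $K\ge L\Lambda/(32\gamma H)=\Omega(L\log m/\gamma)$. ∎

### C. Proof of the Upper Bound for a Fixed Model

We use Pinelis' inequality [23, Theorem 3.5] in the following form. Let $2\le p<\infty$, and let $(M_k)_{k\le n}$ be a martingale in $\ell_p^d$, with $M_0=0$ and increments of norm at most $b$. Then
$$\Pr\Big[\max_k\|M_k\|_p\ge r\Big]\le2\exp\Big(-\frac{r^2}{2(p-1)nb^2}\Big).$$

**Lemma 3.** Let $(X_s)$ be a finite stationary reversible Markov chain. Let $G(x,y)=-G(y,x)$ be defined on its transitions, with values in the unit ball of $\ell_p^d$. Put $g(x)=\mathbf E[G(x,X_1)\mid X_0=x]$. For an interval $I$ of $n$ times, let $M(I)$ be the largest norm of
$$\sum_{s\in I'}G(X_s,X_{s+1})\qquad\text{or}\qquad\sum_{s\in I'}g(X_s)$$
over all subintervals $I'\subseteq I$. Then, for every $\lambda>0$,
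$$\Pr\big[M(I)>\lambda\sqrt{(p-1)n}\big]\le4e^{-\lambda^2/72}.$$
In particular, $\mathbf EM(I)\le31\sqrt{pn}$.

*Proof.* We may assume that $\lambda\ge3$. Put
$$U_s=G(X_s,X_{s+1})-g(X_s),\qquad V_s=G(X_{s+1},X_s)-g(X_{s+1}).$$
The $U_s$ are martingale differences. By reversibility, so are the $V_s$ when read backwards. All have norm at most 2. Summing over $a\le s<b$ gives
$$\sum(U_s-V_s)=2\sum G(X_s,X_{s+1})+g(X_b)-g(X_a),$$
$$\sum(U_s+V_s)=-2\sum g(X_s)-g(X_b)+g(X_a).$$
Let $r=(\lambda/3)\sqrt{(p-1)n}\ge1$. Except with probability $4e^{-\lambda^2/72}$, both martingales stay within norm $r$ on $I$. Their sums over subintervals then have norm at most $2r$, so $M(I)\le2r+1\le3r$. Integrating the tail bounds the mean. ∎

**Proof of Proposition 6.** Set
$$J=\lceil\log_2m\rceil,\qquad N=\lceil3(J+1)\ln(2m)\rceil,\qquad\lambda=\sqrt{72\ln\big(320m^2(m+1)\big)},$$
$$K=5\lambda\sqrt p\,(248NJ+\lambda)=O(\sqrt p\,\log^{7/2}m).$$
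We construct an $8K$-Lipschitz map with the required zeros on an arbitrary finite set $P\subset\mathbb R^d$ with $|P|\ge2$. Compactness of $\Delta_m^{\mathbb R^d}$ then gives one on all of $\mathbb R^d$.

*Step 1: reduction to a graph.* Let $t$ be a multiple of $4^J$, and put $h=2\lambda/\sqrt t$ and $\eta=h/K$. Take $t$ so large that $h<1$ and that $\eta$ is less than every distance between distinct points of $P$. Divide the segment between each pair of distinct points $x,y\in P$ into $\lceil\|x-y\|_p/\eta\rceil$ equal pieces. This gives a finite connected graph whose edges have length at most $\eta$.

It suffices to find a map $\Phi$ from the vertices to $[0,\infty)^m$, not identically zero, with $\Phi_i=0$ on $Z_i$ and
$$\|\Phi(x)-\Phi(y)\|_1\le h\big(\|\Phi(x)\|_1+\|\Phi(y)\|_1\big)\quad\text{on every edge }xy.\tag{9}$$
Indeed, since $h<1$ and the graph is connected, such a $\Phi$ is nowhere zero. By (5), its normalization changes by at most $4h$ along an edge. It is therefore $8K$-Lipschitz on $P$.

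Suppose that no such $\Phi$ exists. We will construct a path of length less than 1 that meets every $Z_i$.

*Step 2: a reversible chain.* Consider the nonnegative maps $\Phi$ that have the required zeros and satisfy $\sum_x\|\Phi(x)\|_1=1$. They form a compact convex set, which is nonempty because no point lies in every $Z_i$. The left side of (9) minus its right side is convex in $\Phi$. By the minimax theorem, there is a distribution on edges under which this difference has positive mean for every such $\Phi$.

Orient an edge from this distribution uniformly at random, and call it $(X_0,X_1)$. This symmetric law defines a stationary reversible chain. Let $f$ be a real function on the vertices that vanishes on $Z_i$. Taking $\Phi_i$ proportional to $|f|$, with all other coordinates zero, gives
$$2h\,\mathbf E|f(X_0)|\le\mathbf E|f(X_0)-f(X_1)|.$$
Thus $f(X_0)-f(X_1)\mapsto2h\,\mathbf Ef(X_0)$ is a well-defined functional of norm at most 1 on a subspace of $L^1$. By Hahn–Banach, there is a function $G_i$ with $|G_i|\le1$ such that, for all these $f$,
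$$\mathbf E\big[G_i(X_0,X_1)(f(X_0)-f(X_1))\big]=2h\,\mathbf Ef(X_0).$$
We may replace $G_i$ by its antisymmetric part. The left side then equals $2\mathbf E[f(X_0)g_i(X_0)]$, with $g_i$ as in Lemma 3. Consequently, at every state of positive probability,
$$x\notin Z_i\ \Longrightarrow\ g_i(x)=h.\tag{10}$$

*Step 3: the visits to $Z_i$ are spread out in time.* For $0\le j\le J$, split $\{0,\dots,t-1\}$ into $4^j$ equal intervals, called the blocks of level $j$. The blocks form a 4-ary tree with at most $8m^2$ nodes. Put $R=\eta\sqrt{pt}=2\lambda\sqrt p/K$.

On every block, apply Lemma 3 to each scalar function $G_i$ (with exponent 2), and to $G(x,y)=(y-x)/\eta$. By the choice of $\lambda$, with probability at least $9/10$ the following hold for every level $j$ and every block $I$ of that level:

- $|\sum_{s\in I'}g_i(X_s)|\le\lambda\sqrt t\,2^{-j}$ for all $i$ and all subintervals $I'\subseteq I$;
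- the set $\{X_s:s\in I\}$ has diameter at most $\lambda R2^{-j}$.

Call such a trajectory *good*. Fix a good trajectory and an index $i$, and put
$$W(s)=\sum_{s'<s}\big(h-g_i(X_{s'})\big),\qquad W^*(s)=\max_{0\le s'\le s}W(s').$$
Then $W(t)\ge ht-\lambda\sqrt t=\lambda\sqrt t$. Over a subinterval of a level-$j$ block, $W$ increases by at most $ht4^{-j}+\lambda\sqrt t\,2^{-j}\le3\lambda\sqrt t\,2^{-j}$. Hence
$$\mu_i(s)=\frac{W^*(s+1)-W^*(s)}{W^*(t)}$$
is a probability measure on times, with $\mu_i(I)\le3\cdot2^{-j}$ for every level-$j$ block $I$. By (10), it is supported on times $s$ with $X_s\in Z_i$.

*Step 4: a thinning finds a visit.* Keep the good trajectory fixed, and thin the tree of blocks as in Section B. Let $Q$ be $2^J$ times the $\mu_i$-measure of the kept level-$J$ blocks. Then $\mathbf EQ=1$.

If the smallest block containing two times has level $j$, both times are kept with probability at most $2^{-j}4^{-(J-j)}$. Therefore
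$$\mathbf EQ^2\le\sum_{j=0}^J2^j\sum_{I\text{ of level }j}\mu_i(I)^2\le3(J+1),$$
and so $\Pr[Q>0]\ge1/(3(J+1))$.

Now take $N$ thinnings, independent of each other and of the trajectory. Given a good trajectory, the probability that some $Z_i$ is missed by all of them is at most $me^{-N/(3(J+1))}\le1/2$. Thus, with probability at least $9/20$, the trajectory is good and every $Z_i$ is visited during a kept level-$J$ block.

*Step 5: a short path.* Represent each block by the position of the chain at its first time. In each thinning, join the representative of every kept non-root block to that of its parent by a segment. The union of these segments is connected.

Each thinning has $2^j$ segments at level $j$. By Lemma 3, each has expected length at most $31R2^{-(j-1)}$. The expected total length is therefore at most $62NJR$. By Markov's inequality, the total length is at most $248NJR$ with probability at least $3/4$.

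Since $9/20+3/4>1$, some outcome satisfies both this bound and the conclusion of Step 4. For each $i$, add a segment from the representative of a kept level-$J$ block to a point of $Z_i$ visited during that block. These segments have total length at most $m\lambda R2^{-J}\le\lambda R$.

Traversing every segment twice gives a path that meets all the $Z_i$. Its length is at most $2R(248NJ+\lambda)=4/5$, a contradiction. ∎

**Proof of Proposition 5.** Let $Z_i$ be the set of admissible samples at which $i$ is idle. If some $Z_i$ is empty, the constant map that gives all credit to $i$ is compliant.

Otherwise, consider a polygonal path that meets every $Z_i$. Relabel the features so that it visits points $z_1\in Z_1,\dots,z_m\in Z_m$ in this order. Put $Y_j=\{j,\dots,m\}$ and $Y_{m+1}=\emptyset$. Since $j$ is null at $z_j$, we have $w_{z_j}(Y_j)=w_{z_j}(Y_{j+1})$. Telescoping and (4) give
$$1=\sum_{j=1}^{m-1}\big[w_{z_j}(Y_{j+1})-w_{z_{j+1}}(Y_{j+1})\big]\le\frac{2L}\gamma\sum_{j=1}^{m-1}\|z_j-z_{j+1}\|_p.$$
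So the path has length at least $\gamma/(2L)$. For finite $p$, rescaling Proposition 6 yields a compliant map $\varphi$ with Lipschitz constant $O(L\sqrt p\,\log^{7/2}m/\gamma)$.

This proves the stated bounds for $p\le p_0:=\max(2,\ln m)$. For $p>p_0$, including $p=\infty$, use the result for $p_0$ together with $\|x\|_p\le\|x\|_{p_0}\le e\|x\|_p$.

Finally, in either case replace the map $\varphi$ by $(1-1/m)\varphi+\varphi^*/m$. This map vanishes exactly on the idle features. By (4) and (7), the added term contributes at most $2\pi L/(\gamma\sqrt m)$ to its Lipschitz constant. ∎
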